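# A Short Proof of the Hardness of Approximating Priority Steiner Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that terminals in an undirected graph must be connected to a root by a cheapest possible tree, and that each terminal may use only edges of sufficiently high priority. This is the Priority Steiner Tree problem. Chuzhoy, Gupta, Naor and Sinha proved that it is $\Omega(\log\log N)$-hard to approximate on $N$-vertex graphs, even with unit costs, unless $\mathsf{NP}\subseteq\mathsf{DTIME}(n^{O(\log\log\log n)})$.

We give a short proof of their theorem from the same starting point, the PCP and parallel repetition theorems. The main step reduces ordinary Set Cover to unit-cost Priority Steiner Tree. When set sizes and element degrees are at most $B$, the reduction loses a factor of $4$ in the ratio and takes time $2^{O(B^3)}$ times a polynomial. Each set becomes a path, and we recover a cover by inspecting all the paths at one random position. With the Moshkovitz–Raz PCP and the Dinur–Steurer repetition bound as the starting point, the same argument needs only $\mathsf P\ne\mathsf{NP}$.

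## 1 Introduction

The undirected Steiner tree problem has constant-factor approximation algorithms. Chuzhoy, Gupta, Naor and Sinha [4] showed that such algorithms are unlikely to exist once terminals have quality-of-service requirements. This paper simplifies their proof by relating the following two problems directly.

**Priority Steiner Tree:** The input is an undirected graph with edge costs, a root $r$ and a set $T$ of terminals. Every edge and every terminal has a priority in $\{1,\dots,k\}$, where $1$ is the highest. A tree $\mathfrak T$ containing $T\cup\{r\}$ is *feasible* if each terminal of priority $j$ reaches $r$ in $\mathfrak T$ along edges with priorities in $\{1,\dots,j\}$. We write $\mathrm{OPT}$ for the least cost of a feasible tree.

**Bounded Set Cover:** The input is a nonempty universe $U$ and an indexed family $\mathcal S$ of sets whose union is $U$. We write $\tau$ for the least number of sets that cover $U$. For an integer $B\ge1$, the system is *$B$-bounded* if every set has at most $B$ elements and every element lies in at most $B$ sets.

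All algorithms are deterministic, and logarithms are to base $2$.

### 1.1 Our Results and Related Work

We reprove the main theorem of [4].

**Theorem 1.1** *There is a constant $c>0$ such that, unless $\mathsf{NP}\subseteq\mathsf{DTIME}(n^{O(\log\log\log n)})$, no polynomial-time algorithm approximates Priority Steiner Tree on $N$-vertex graphs within a factor $c\log\log N$. This holds even when every edge has cost $1$.*

The new ingredient is the following reduction.

**Theorem 1.2** *Given a $B$-bounded set system $(U,\mathcal S)$, one can construct in time $\mathrm{poly}(|\mathcal S|)\cdot 2^{O(B^3)}$ a positive integer $M$ and a unit-cost instance of Priority Steiner Tree such that*
$$\tfrac12\,\tau M\;\le\;\mathrm{OPT}\;\le\;2\,\tau M .$$

Theorem 1.1 follows by applying this, with $B\approx(\log n)^{1/3}$, to the classical $\Omega(\log B)$ gap for Set Cover. We include a proof of that gap.

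**Comparison with the original proof:** We take two ideas from [4]: sets are represented by long paths, and lower priorities repeat the set system at finer scales along those paths.

The analysis in [4] needs a strengthened Set Cover gap, in which every small family of sets misses a specified fraction of the elements [4, Theorem 2.3]. It puts the tree in a normal form and tracks the cost spent on each priority. It then shows that each level adds cost for as long as the earlier levels have been cheap [4, Theorem 3.2 and Corollary 3.1].

Here a single expectation replaces these steps, and a gap in $\tau$ is all we need. The graph is simpler too. It has no parallel edges and no shortcuts to the root, it does not require sets of equal size, and it has unit costs from the start. In exchange we add two short greedy steps, a coloring of the elements and Lemma 2.1.

Since Theorem 1.2 accepts any bounded set system, a more recent PCP can be substituted to weaken the assumption. We have not seen the resulting statement elsewhere.

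**Theorem 1.3** *The conclusion of Theorem 1.1 holds unless $\mathsf P=\mathsf{NP}$.*

**Network Design:** Charikar, Naor and Schieber [3] introduced Priority Steiner Tree and gave an $O(\min\{\log|T|,k\})$-approximation. Chuzhoy et al. [4] also transfer their lower bound to single-sink Fixed-Charge Network Flow and to Cost-Distance, by reductions that we do not repeat. Gupta's lecture notes [9] treat the hardness result together with an integrality gap. Gholami and Hajiaghayi [8] recently proved tight logarithmic integrality gaps using dyadic intervals on a path. Placing requests at successive midpoints goes back at least to the online lower bound of Imase and Waxman [10]. Coloring constraints so that those of one color do not interact appears in the hardness reductions of Laekhanukit [11].

**Set Cover:** We claim no novelty for Section 2. It is the construction of Lund and Yannakakis [12], used with a small universal family of subsets, as in Naor, Schulman and Srinivasan [14]. Sharper thresholds are due to Feige [7] and, for bounded set size, Trevisan [16].

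**Paper Outline:** Section 2 builds the set system. Section 3 proves Theorem 1.2 and deduces Theorem 1.1. Section 4, on which nothing else depends, proves Theorem 1.3.

## 2 Set System Construction

A *Label Cover* instance $\mathcal G$ consists of a bipartite graph with vertex set $W=X\cup Y$ and edge set $F$, a label set $\Sigma$, and a map $\pi_f:\Sigma\to\Sigma$ for each edge $f$. A labeling $\sigma:W\to\Sigma$ *satisfies* the edge $f=(x,y)$, where $x\in X$ and $y\in Y$, if $\pi_f(\sigma(x))=\sigma(y)$. The *value* $\mathrm{val}(\mathcal G)$ is the largest fraction of edges satisfied by one labeling. The power $\mathcal G^\ell$ has sides $X^\ell$ and $Y^\ell$, edges $F^\ell$ and labels $\Sigma^\ell$, and its maps act coordinatewise.

The only outside result needed for Theorem 1.1 is the standard consequence of the PCP theorem and parallel repetition.

**Theorem 2.1 ([1, 2, 7, 15])** *There is a constant $\alpha>0$ with the following property. Given a CNF formula $\varphi$ of size $n$ and an integer $\ell\ge1$, one can construct in time $n^{O(\ell)}$ a $15^\ell$-regular Label Cover instance with $7^\ell$ labels. Its value is $1$ if $\varphi$ is satisfiable, and at most $2^{-\alpha\ell}$ otherwise.*

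This is the $\ell$-th power of the clause–variable instance for gap 3SAT(5). That instance has degrees $3$ and $5$ on its two sides, and is first made regular by the usual *cloning*: replace each vertex of degree $d$ by $d$ clones, and copy each edge between all pairs of clones of its ends. If the sides had degrees $d_1$ and $d_2$, the result is $d_1d_2$-regular. Cloning preserves the value. Indeed, every labeling lifts to the clones, and conversely, giving each vertex the label of a random clone preserves the satisfied fraction in expectation.

### 2.1 The Set System

Fix an integer $h\ge1$. A set $A\subseteq\Sigma$ *separates* a pair $(Z_0,Z_1)$ of disjoint subsets of $\Sigma$ if $A\cap Z_0=\emptyset$ and $Z_1\subseteq A$.

**Lemma 2.1** *In time $2^{O(|\Sigma|)}$ one can find a family $\mathcal A$ of at most $2^{h+1}|\Sigma|$ subsets of $\Sigma$ such that every disjoint pair $(Z_0,Z_1)$ with $|Z_0|+|Z_1|\le h$ is separated by a member of $\mathcal A$.*

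**Proof.** A uniformly random subset separates any given such pair with probability at least $2^{-h}$. By trying all subsets, we can therefore repeatedly add one that separates at least a $2^{-h}$ fraction of the remaining pairs. Initially there are at most $3^{|\Sigma|}$ pairs. After $2^{h+1}|\Sigma|$ steps, at most $3^{|\Sigma|}\exp(-2|\Sigma|)<1$ remain. We stop as soon as none remain, so there are also at most $3^{|\Sigma|}$ steps, which gives the time bound. $\square$

**Theorem 2.2** *Let $\mathcal G$ be a $D$-regular Label Cover instance with $D\le2^h$ and $|\Sigma|\le2^h$, and let $B=2^{4h}$. In time $\mathrm{poly}(|W|)\cdot2^{O(B)}$ one can construct a $B$-bounded set system such that:*

1. *if $\mathrm{val}(\mathcal G)=1$, then $\tau\le|W|$;*
2. *if $\mathrm{val}(\mathcal G)\le1/(2h^2)$, then $\tau>h|W|/4$.*

**Proof.** Take $\mathcal A$ from Lemma 2.1, and let $U=F\times\mathcal A$. There is one set for each vertex and each label $a\in\Sigma$:
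$$
\begin{aligned}
S(x,a)&=\{(f,A): f\text{ is incident to }x,\ \pi_f(a)\in A\} &&(x\in X),\\
S(y,a)&=\{(f,A): f\text{ is incident to }y,\ a\notin A\} &&(y\in Y).
\end{aligned}
$$
For every edge $f=(x,y)$ and every label $a$,
$$\{f\}\times\mathcal A\;\subseteq\;S(x,a)\cup S(y,\pi_f(a)).\tag{1}$$

**Set sizes and element degrees:** Each set has at most $D|\mathcal A|\le2^{3h+1}\le B$ elements. Each element lies in at most $2|\Sigma|\le B$ sets, and by (1) in at least one.

**Yes-instances:** If $\sigma$ satisfies every edge, then by (1) the $|W|$ sets $S(v,\sigma(v))$ cover $U$.

**No-instances:** Let $\mathcal C$ be a cover, and put $\Lambda(v)=\{a:S(v,a)\in\mathcal C\}$. Call an edge $f=(x,y)$ *light* if $|\Lambda(x)|+|\Lambda(y)|\le h$. For a light edge, $\pi_f(\Lambda(x))$ must meet $\Lambda(y)$. Otherwise some $A\in\mathcal A$ separates the pair $(\pi_f(\Lambda(x)),\Lambda(y))$, and the element $(f,A)$ is uncovered.

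Give each vertex $v$ an independent uniform label from $\Lambda(v)$, or an arbitrary label if $\Lambda(v)$ is empty. Each light edge is satisfied with probability at least $1/h^2$. Since $\mathrm{val}(\mathcal G)\le1/(2h^2)$, at most half of the edges are light. Hence
$$D\,|\mathcal C|=\sum_{(x,y)\in F}\bigl(|\Lambda(x)|+|\Lambda(y)|\bigr)>\frac{h|F|}{2}=\frac{hD|W|}{4}.\qquad\square$$

## 3 Hardness of Priority Steiner Tree

Sections 3.1–3.3 prove Theorem 1.2. In them, $(U,\mathcal S)$ is an arbitrary $B$-bounded set system.

### 3.1 The Reduction from Set Cover

**Levels:** Each element shares a set with fewer than $B^2$ other elements. We can thus color $U$ greedily with colors $1,\dots,B^2$ so that the elements of each set have distinct colors. Let $k=B^3$. For $1\le j\le k$, let $U_j$ consist of the elements whose color is congruent to $j$ modulo $B^2$. Then:

* **(a)** each set contains at most one element of each $U_j$;
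* **(b)** each element lies in $U_j$ for exactly $B$ values of $j$.

**Paths:** Let $M=2^k|U|$. For each $S\in\mathcal S$, create a path $P_S$ that starts at the root $r$ and has $M$ edges, all of priority $1$. The paths share only $r$. We view each path as a copy of $[0,1]$, with the vertex $i$ steps from $r$ at position $i/M$.

**Terminals:** For $1\le j\le k$, cut $[0,1]$ into $2^{j-1}$ equal pieces, called the *level-$j$ intervals*. Their endpoints and midpoints are positions of vertices, because $2^k$ divides $M$. For every level-$j$ interval $I$ and every $e\in U_j$, create a new terminal $t(e,I)$ of priority $j$. For each $S\ni e$, join this terminal to the midpoint of $I$ on $P_S$ by an edge of priority $j$.

```
priority        3     2     3     1     3     2     3
                |     |     |     |     |     |     |
          r-----o-----o-----o-----o-----o-----o-----o-----o
position  0          1/4         1/2         3/4          1
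```
*Figure 1: Where terminals of the first three levels can attach to a path.*

Every edge has cost $1$. The number of terminals is $\sum_j2^{j-1}|U_j|<M$. Since $|U|\le B|\mathcal S|$, the construction takes time $\mathrm{poly}(|\mathcal S|)\cdot2^{O(B^3)}$.

### 3.2 Yes-instance

A small cover gives a cheap tree.

**Theorem 3.1** *The instance of Section 3.1 has a feasible tree of cost at most $2\tau M$.*

**Proof.** Buy the whole path $P_S$ for each set $S$ in a minimum cover. Every terminal has a neighbor on one of these paths, and we attach it there as a leaf. This tree is feasible, since a terminal's route consists of one edge of its own priority followed by edges of priority $1$. Its cost is $\tau M+|T|\le2\tau M$. $\square$

### 3.3 No-instance

Conversely, a cheap tree gives a small cover. We first observe that each terminal forces the purchase of half of its interval.

**Lemma 3.1** *Let $\mathfrak T$ be a feasible tree. For every terminal $t(e,I)$ there is a set $S\ni e$ such that $\mathfrak T$ contains the left half or the right half of $I$ on $P_S$.*

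**Proof.** Let $j$ be the level of $I$. The route in $\mathfrak T$ from $t(e,I)$ to $r$ uses only priorities $1,\dots,j$. Its first edge leads to the midpoint of $I$ on $P_S$, for some $S\ni e$.

No other edge with these priorities joins a terminal to the interior of $I$ on $P_S$. Indeed, terminals of levels $1,\dots,j-1$ attach at multiples of $2^{-(j-1)}$, which are not interior to $I$. A level-$j$ terminal attached there has the form $t(e',I)$ with $e'\in S\cap U_j$, and then $e'=e$ by (a).

The route is a simple path, so it must follow $P_S$ from the midpoint to an endpoint of $I$. $\square$

**Theorem 3.2** *Every feasible tree $\mathfrak T$ for the instance of Section 3.1 has cost at least $\tau M/2$.*

**Proof.** For each terminal $t(e,I)$, fix a half $H(e,I)$ of $I$ given by Lemma 3.1. Choose $p\in[0,1]$ uniformly at random. Almost surely, $p$ lies inside exactly one edge of each path. Let
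$$\mathcal C(p)=\{S\in\mathcal S:\ \mathfrak T\text{ contains the edge of }P_S\text{ at position }p\}.$$
Each path edge contains $p$ with probability $1/M$, so $\mathbb E\,|\mathcal C(p)|\le\mathrm{cost}(\mathfrak T)/M$.

Fix an element $e$ and a level $j$ with $e\in U_j$. Say that level $j$ *succeeds* if $p\in H(e,I)$, where $I$ is the level-$j$ interval containing $p$. If this happens, then $\mathcal C(p)$ covers $e$. The first $j-1$ binary digits of $p$ determine $I$, and the $j$-th digit selects one of its halves. Thus level $j$ succeeds with probability $1/2$ conditioned on the first $j-1$ digits, and those digits decide the outcomes of all earlier levels. By (b), $e$ is uncovered with probability at most $2^{-B}$.

Complete $\mathcal C(p)$ to a cover by adding one set for each uncovered element. The result has at least $\tau$ sets. We have $|U|\le B\tau$, because $\tau$ sets of size at most $B$ cover $U$. Also $B2^{-B}\le1/2$ for every integer $B\ge1$. Taking expectations,
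$$\tau\;\le\;\frac{\mathrm{cost}(\mathfrak T)}{M}+2^{-B}|U|\;\le\;\frac{\mathrm{cost}(\mathfrak T)}{M}+\frac{\tau}{2}.\qquad\square$$

Theorems 3.1 and 3.2 together prove Theorem 1.2.

### 3.4 Setting the Parameters

**Proof of Theorem 1.1.** Let $\varphi$ be a CNF formula of size $n$. We may assume that $n$ exceeds a suitable constant. Set
$$h=\Bigl\lfloor\frac{\log\log n}{12}\Bigr\rfloor,\qquad B=2^{4h},\qquad \ell=\Bigl\lceil\frac{\log(2h^2)}{\alpha}\Bigr\rceil=O(\log\log\log n).$$
Then $15^\ell=h^{O(1)}\le2^h$, so Theorem 2.1 gives a Label Cover instance with the following property.

> $(\ast)$ The instance is regular, and its degree and number of labels are at most $2^h$. Its value is $1$ if $\varphi$ is satisfiable, and at most $1/(2h^2)$ otherwise.

Apply Theorem 2.2 and then Theorem 1.2. Since $B^3=2^{12h}\le\log n$, both steps take time polynomial in $n$ and $|W|$. In total time $n^{O(\ell)}$ we obtain a unit-cost instance with
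$$\mathrm{OPT}\le2|W|M\ \text{ if }\varphi\text{ is satisfiable},\qquad \mathrm{OPT}>\frac{h}{8}\,|W|M\ \text{ otherwise}.$$
An approximation within a factor $h/16$ distinguishes the two cases.

The graph has $N\le n^{O(\ell)}$ vertices, so $\log\log N\le\log\log n+O(\log\ell)\le13h$. Taking $c=1/208$ gives $c\log\log N\le h/16$. A polynomial-time $c\log\log N$-approximation would therefore decide satisfiability in time $n^{O(\log\log\log n)}$. $\square$

## 4 Hardness Assuming Only P ≠ NP

The only source of superpolynomial time above is the construction of an instance satisfying $(\ast)$. Two published results make this step polynomial. Combining them in this way is an idea of Dinur and Steurer [6].

**Theorem 4.1 (Moshkovitz and Raz [13]; for this form see [5, Theorem 2.3])** *There is an integer $\beta\ge1$ such that, for $1/\log n\le\varepsilon\le1/2$, a CNF formula of size $n$ can be reduced to a Label Cover instance on a biregular graph, with degrees at most $\varepsilon^{-\beta}$ and at most $2^{\varepsilon^{-\beta}}$ labels. The value is $1$ if the formula is satisfiable, and at most $\varepsilon$ otherwise. The running time is polynomial in $n$ and the number of labels.*

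The cited statement allows different label sets on the two sides. Duplicating labels on $X$, or adding unused labels on $Y$, equalizes them without changing the value.

**Theorem 4.2 (Dinur and Steurer [6, Corollary 1.3])** *If a Label Cover instance has $\mathrm{val}(\mathcal G)\le\varepsilon$, then $\mathrm{val}(\mathcal G^q)\le(4\varepsilon)^{q/4}$ for every integer $q\ge1$.*

**Proof of Theorem 1.3.** Keep $h$ as in Section 3.4, and apply Theorem 4.1 with $\varepsilon=1/\lfloor h^{1/(2\beta)}\rfloor$. The degrees are at most $\sqrt h$, and there are at most $2^{\sqrt h}$ labels. Cloning makes the instance regular, of degree at most $h$.

Now take the $q$-th power, for the constant $q=24\beta$. The degree is at most $h^q$, and there are at most $2^{q\sqrt h}$ labels. The value is $1$ if $\varphi$ is satisfiable. Otherwise, by Theorem 4.2, it is at most $(4\varepsilon)^{6\beta}=O(h^{-3})$.

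For large $n$ this instance satisfies $(\ast)$, and it was built in polynomial time. The rest of Section 3.4 applies with $N\le n^{O(1)}$, so the approximation algorithm would decide satisfiability in polynomial time. $\square$

## 5 Conclusions

The double logarithm comes from two sources. Paths of polynomial length can be halved $O(\log n)$ times, which is enough to simulate $B$-bounded Set Cover for $B$ up to $(\log n)^{1/3}$. Set Cover then supplies a gap of order $\log B$.

The greedy algorithm approximates $B$-bounded Set Cover within $1+\ln B$, so Theorem 1.2 cannot by itself give a lower bound of larger order. Narrowing the distance to the logarithmic upper bound of [3] from below will require a different construction.
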